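# Matching Approximation Error Bounds for Hölder Class with Scaled Residual Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the approximation power of a fixed-width Transformer depends on its number of blocks $D$, the factor $h\le1$ multiplying its residual branches, and its number $A$ of active Softmax layers. For bounded weights and $hD\gtrsim\log D$, the worst-case $L_2$ error on Hölder functions of $d_0$ variables with smoothness $\alpha\in(0,1]$ is
$$\big(D(hD+A)\big)^{-\alpha/d_0}$$
up to logarithmic factors. At the scaling $h=D^{-1/2}$, accuracy $\varepsilon$ therefore takes $\Theta(\varepsilon^{-2d_0/(3\alpha)})$ blocks with one attention layer, and $\tilde\Theta(\varepsilon^{-d_0/(2\alpha)})$ blocks when all attention layers are active. The lower bound rests on a geometric theorem: the largest number of activation regions of $D$ residual ReLU layers on $\mathbb R^d$, $d\ge2$, is
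$$\exp\Theta\big(hD+\log^dD\big).$$
In particular, the familiar exponential growth with depth becomes quasi-polynomial at $h=1/D$. We also obtain the VC-dimension of scaled residual networks and nearly minimax regression rates.

## 1. Introduction

A Transformer (Vaswani et al., 2017) repeatedly adds attention and feed-forward branches to a residual stream. In deep models these branches are often made small. The factors $h=D^{-1/2}$ and $h=D^{-1}$ are used to stabilize signal propagation and to transfer hyperparameters across depths (Hayou et al., 2021; Yang et al., 2024; Dey et al., 2025).

Approximation theory asks how many blocks are needed for a given accuracy. He, Jiao, Lu and Yang (2026) studied this question while keeping Softmax, ReLU and every residual connection. They placed the error on the Hölder class between $D^{-4\alpha/d_0}$ and $D^{-\alpha/d_0}$, and pointed to $D^{-2\alpha/d_0}$ as the desired rate. Their construction has one active attention layer, and they asked what further attention layers contribute.

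**Table 1.** Worst-case error of fixed-width models of depth $D$.

| Reference | Model | Upper bound | Lower bound |
|---|---|---|---|
| Yarotsky (2018) | ReLU network, unrestricted weights | $D^{-2\alpha/d_0}$ | Matching |
| He et al. (2026) | Transformer, unrestricted weights | $D^{-\alpha/d_0}$ | $D^{-4\alpha/d_0}$ |
| de Feo (2026) | Transformer, weights continuous in a Sobolev target | $D^{-\alpha/d_0}$ | Matching |
| **This paper** | Transformer, bounded weights, scale $h$, $A$ attention layers | $(D(hD+A))^{-\alpha/d_0}$ | Matching up to logarithms |

With unrestricted weights, a branch can cancel the identity path, so the residual connection imposes little. It becomes a real constraint when the branches are small. In that setting the question about attention layers has a precise answer. We make **three contributions**.

***i*) A matching rate.** The error is governed by $D(hD+A)$ (Theorems 4.1 and 5.4). The factor $D$ counts the real numbers that the network stores. The factor $hD+A$ counts the bits that it can read from each of them.

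- *Residual scaling has an exact cost.* With one attention layer and $h=D^{-\beta}$, $0\le\beta<1$, the error is $\Theta(D^{-(2-\beta)\alpha/d_0})$.
- *Stacked attention recovers that cost.* Up to logarithms, one attention layer reads as many bits as $1/h$ feed-forward layers. This holds although both have bounded weights and carry the same factor $h$.

***ii*) The number of regions of a residual network.** We show that it is $\exp\Theta(hD+\log^dD)$ in the worst case (Theorem 5.2). The count includes arbitrarily small regions, so it does not follow from a Lipschitz estimate. It implies that the VC-dimension without attention is $\Theta(hD^2)$ once $hD$ exceeds a power of $\log D$ (Corollary 5.6).

***iii*) Regression.** Least squares attains the minimax rate up to logarithms along the whole trade-off between $D$, $h$ and $A$ (Theorem 6.1).

## 2. Related Work

**Approximation Upper Bounds.** Universality of Transformers goes back to Yun et al. (2020). Recent rates include those of Lai and Sun (2026), He et al. (2026) and de Feo (2026). Li et al. (2026) trade network size against parameter magnitude, and Cheng et al. (2026) study approximation by continuous flows. Our construction uses the bit extraction of Bartlett et al. (1998) and the two-scale encoding of Yarotsky (2018). For $h=1$ it gives Yarotsky's rate. Koiran and Sontag (1997) carried out bit extraction with sigmoids.

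**Approximation Lower Bounds.** The usual route is through sign patterns (Warren, 1968; Goldberg and Jerrum, 1995; Bartlett et al., 2019), with Karpinski and Macintyre (1997) handling exponentials. Yang et al. (2026) and Dooley et al. (2026) give VC-dimension bounds for Transformers. These bounds count parameters, layers or operations, and do not improve as $h$ decreases. Achour et al. (2022) and Siegel (2023) turn such counts into $L_p$ lower bounds, and Lemma C.3 is a version of that step.

**Regions of Piecewise Affine Maps.** Deep ReLU networks can have exponentially many regions (Montúfar et al., 2014; Telgarsky, 2016), while random ones have far fewer (Hanin and Rolnick, 2019). Buzzi (2001) and Kruglikov and Rypdal (2006) bound exponential growth rates for iterates of one piecewise affine map. We know of no earlier worst-case count in terms of the residual scale.

Two ideas in our count come from elsewhere. Charging an intersection to the smaller of two objects is standard for low-density scenes in computational geometry (de Berg et al., 2002). Undoing a computation to clear its workspace is due to Bennett (1973). The resulting recursion resembles that of the multi-peg Tower of Hanoi (Szegedy, 1999).

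## 3. Preliminaries

**Notations.** We write $\sigma$ for ReLU, $\sigma_S$ for column-wise Softmax, $|\cdot|$ for the Euclidean norm and $B(c,\rho)$ for a closed ball. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and constants called $C$, may depend on the fixed quantities $d_0,\alpha,K,d,L,H,r$ below. They never depend on $D,h,A$. The notation $\tilde\Theta$ hides logarithmic factors. Throughout, $D$ exceeds a sufficiently large constant.

**Target Function Space.** For $\alpha\in(0,1]$ and $K\ge1$, the class $\mathcal H^\alpha$ consists of all $f:[0,1]^{d_0}\to[-K,K]$ with $|f(x)-f(y)|\le K|x-y|^\alpha$.

**Transformer Architecture.** The state $X\in\mathbb R^{d\times L}$ holds $L$ tokens of dimension $d$. For $h\in(0,1]$, a block consists of the two layers
$$\mathrm{Attn}(X)=X+h\sum_{i=1}^HW_O^iW_V^iX\,\sigma_S\big[(W_K^iX)^\top W_Q^iX\big],$$
$$\mathrm{FF}(X)=X+h\big(W_2\,\sigma(W_1X+b_1\mathbf 1^\top)+b_2\mathbf 1^\top\big).$$
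There are $H\ge1$ heads of size at most $d$, and $W_1\in\mathbb R^{r\times d}$. An attention layer is *active* if some $W_O^i\ne0$. For $h=1$ these are the blocks of He et al. (2026).

**Definition 3.1 (Transformer Class).** For $0\le A\le D$, the class $\mathcal T(D,h,A)$ consists of the functions
$$\mathcal E_{\rm out}\circ\mathrm{FF}^{(D)}\circ\mathrm{Attn}^{(D)}\circ\cdots\circ\mathrm{FF}^{(1)}\circ\mathrm{Attn}^{(1)}\circ\mathcal E_{\rm in}$$
with at most $A$ active attention layers and all parameters in $[-1,1]$. The embeddings $\mathcal E_{\rm in}:\mathbb R^{d_0}\to\mathbb R^{d\times L}$ and $\mathcal E_{\rm out}:\mathbb R^{d\times L}\to\mathbb R$ are affine, and $\mathcal E_{\rm in}$ includes the positional encoding. In the larger class $\mathcal T^+(D,h,A)$, attention and embedding parameters may have absolute value up to $2^D$.

**Problem Setting.** For a class $\mathcal F$ we study
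$$\mathcal E_{\rm app}(\mathcal F)=\sup_{f\in\mathcal H^\alpha}\ \inf_{g\in\mathcal F}\|f-g\|_{L_2([0,1]^{d_0})}.$$

## 4. Approximation Error Upper Bound

**Theorem 4.1 (Upper Bound).** *Let $d\ge3d_0+9$ and $L,r\ge2$. There is a constant $C_0\ge1$ such that, whenever $hD\ge C_0\log D$,*
$$\mathcal E_{\rm app}\big(\mathcal T(D,h,A)\big)\lesssim\big(D(hD+A)\big)^{-\alpha/d_0}.$$

*Proof Sketch.* The full proof is in Appendix A.

**Step 1. Quantization.** Split the cube into about $D$ coarse cells, and each of these into $m\asymp hD+A$ fine cells.

**Step 2. Storage.** Inside a coarse cell, encode the increments of $f$ by $m$ bits, stored in one real number.

**Step 3. Decoding.** Read the bits in order, and sum those that precede the fine cell containing the input. ∎

### 4.1 Modules

We call the coordinates of a token *registers*. In this subsection $h\ge1/D$.

**Lemma 4.2 (Register Operations).** *Let $z$ be a register and $\ell$ an affine function of the other registers. Feed-forward layers perform the following operations exactly.*

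1. *$z\leftarrow z+c\,\sigma(\ell)$ in $O(1/h)$ layers, if all coefficients are $O(1)$.*
2. *$z\leftarrow\lambda z$ in $O((1+|\log\lambda|)/h)$ layers, for $\lambda>0$.*
3. *(Lookup.) $z\leftarrow c_0+\sum_{q=1}^Jc_q\sigma(\ell-t_q)$ in $O(J+h^{-1}\log D)$ layers, if initially $z=0$ and all coefficients are bounded by $D^{O(1)}$.*

For the next lemma, assume that one register equals $1$ in every token. Assume also that a register $p$ equals $1$ in the first token and $0$ in the others.

**Lemma 4.3 (Two Decoders).** *Let $1\le m\le D$. There are a subnetwork and codes $w(\xi)\in[-2,2]$, $\xi\in\{0,1\}^m$, with the following property. Suppose the registers start with $w=w(\xi)$, an integer $j\in[0,m]$, and $s=t=y=0$. Then the subnetwork changes only $w,s,t,y,p$, and it ends with*
$$\Big|s-\sum_{k\le j}\xi_k\Big|\le1.$$
*The subnetwork can be built from either*

*(a) $O(m/h)$ feed-forward layers, or*

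*(b) $O(h^{-1}\log D)$ feed-forward layers and $7m$ attention layers.*

### 4.2 Novelty of Constructions

***i*)** For small $h$, feed-forward layers are invertible and cannot erase a bit that has been read. Decoder (a) moves such bits into a contracting register.

***ii*)** Decoder (b) enlarges the positional register once. Every later attention layer uses that register as both key and value, which cancels the factor $h$. The resulting logits have polynomial size, so this construction relies on the absence of normalization.

## 5. Approximation Lower Bound with Activation Regions

The two standard methods cannot match Theorem 4.1. Counting operations ignores $h$ and gives no capacity bound below $D^2$. Covering the parameter space costs the logarithm of a Lipschitz constant for each parameter. A single attention layer can have Lipschitz constant $e^{\Theta(hD)}$, so covering gives $D\cdot hD\cdot(A+1)$. At $h=D^{-1/2}$ and $A=D^{1/2}$, neither method improves on $D^2$, while the truth is $\tilde\Theta(D^{3/2})$.

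We show instead that a long run of feed-forward layers can realize only a few of its possible activation patterns.

**Definition 5.1 (Activation Regions).** A *stack* is a composition of feed-forward layers, viewed as a map on one token $z\in\mathbb R^d$. The *pattern* of $z$ records which preactivations are positive. A *region* is a nonempty set consisting of all inputs with a given pattern. Let $\mathcal R(n,h)$ be the largest number of regions of a stack of $n$ layers with parameters in $[-1,1]$.

Regions are convex, they partition $\mathbb R^d$, and the stack is affine on each of them.

**Theorem 5.2 (Number of Regions).** *For all $n\ge1$ and $h\in(0,1]$,*
$$\log\mathcal R(n,h)\lesssim hn+\log^d(2n).$$
*If $d,r\ge2$, the reverse inequality holds for all large $n$, uniformly in $h$.*

*Proof Sketch.* The full proof is in Appendix B.

**Step 1. Upper bound.** Seen from the middle layer, the regions are intersections of regions of the two halves. Charge each intersection to its thinner member. The other member is then thick in one more direction, and only boundedly many nearby regions can be thick in all $d$ directions. This gives a recursion in both the depth and the number of thick directions.

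**Step 2. Lower bound.** Compute an oscillating signal, copy it at a much smaller amplitude, and undo the computation. All coordinates but one are now almost zero, so they can run the construction of dimension $d-1$. ∎

Define
$$V=D\big(hD+A\log^dD+\log^{d+1}D\big).$$

**Theorem 5.3 (Sign Patterns).** *Each $g\in\mathcal T^+(D,h,A)$ can be assigned a measurable function $\tilde g$ with $|g-\tilde g|\le e^{-D}$ on $[0,1]^{d_0}$, so that the following holds. For any $m$ pairs $(x_i,y_i)\in[0,1]^{d_0}\times\mathbb R$, the number of distinct vectors $(\mathbf 1[\tilde g(x_i)>y_i])_{i\le m}$ is at most*
$$\exp\big(C(V+D\log m)\big).$$
*For $A=0$ one can take $\tilde g=g$.*

**Theorem 5.4 (Lower Bound).** *For every fixed $d,L,H,r$ and all $h\in(0,1]$ and $0\le A\le D$,*
$$\mathcal E_{\rm app}\big(\mathcal T(D,h,A)\big)\ge\mathcal E_{\rm app}\big(\mathcal T^+(D,h,A)\big)\gtrsim V^{-\alpha/d_0}.$$

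Both theorems are proved in Appendix C. Combining Theorems 4.1 and 5.4 gives the trade-off.

**Corollary 5.5 (Scale–Attention Trade-off).** *Let $d,L,r$ be as in Theorem 4.1. Fix $\beta\in[0,1)$ and $\gamma\in[0,1]$, and put $h=D^{-\beta}$ and $A=\lceil D^\gamma\rceil$. As $D\to\infty$,*
$$\mathcal E_{\rm app}\big(\mathcal T(D,h,A)\big)=\tilde\Theta\Big(D^{-\max\{2-\beta,\ 1+\gamma\}\,\alpha/d_0}\Big).$$
*If $\gamma<1-\beta$, this holds without logarithmic factors.*

Thus additional attention layers improve the exponent exactly when $\gamma>1-\beta$.

**Corollary 5.6 (VC-dimension).** *For $d,L,r$ as in Theorem 4.1 and $hD\ge\log^{d+1}D$,*
$$\mathrm{VCdim}\big(\mathcal T(D,h,0)\big)\asymp hD^2.$$

**Tightness Analysis.**

***i*)** In the range of Theorem 4.1, $V\lesssim D(hD+A)\log^dD$. The two error bounds agree up to constants when $hD\ge(A+\log D)\log^dD$.

***ii*)** The term $\log^d(2n)$ in Theorem 5.2 is necessary for every $h>0$. We do not know the correct logarithmic factor in the error when attention dominates.

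***iii*)** Theorem 5.4 allows exponentially large attention weights, but not arbitrary ones. It does not settle the gap of He et al. (2026) for unrestricted weights. Our construction also uses a larger fixed token dimension than theirs and, like theirs, exact real arithmetic.

## 6. Application to Regression

Let $(x_i,y_i)_{i\le N}$ be independent copies of $(x,y)$. Assume that $|y|\le K$, that $x$ has a bounded density on $[0,1]^{d_0}$, and that $f^*=\mathbb E[y\mid x]$ lies in $\mathcal H^\alpha$. Clip the functions of $\mathcal T(D,h,A)$ to $[-K,K]$. Let $\hat f$ minimize the mean empirical squared loss over the clipped class, up to an optimization error $\tau$.

**Theorem 6.1 (Excess Risk).** *Under the hypotheses of Theorem 4.1, if $D(hD+A)\asymp N^{d_0/(2\alpha+d_0)}$, then*
$$\mathbb E\big(\hat f(x)-f^*(x)\big)^2\lesssim N^{-\frac{2\alpha}{2\alpha+d_0}}\log^dN+\tau,$$
*where the constant also depends on the density bound.*

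The exponent is minimax optimal (Stone, 1982). He et al. (2026) obtained the exponent $\alpha/(2d_0+\alpha)$, and Lai and Sun (2026) reached the minimax exponent with a different Transformer architecture. Theorem 6.1 shows that every choice of $D,h,A$ with the stated product reaches it. The proof is in Appendix D.

## 7. Conclusion

For fixed-width Transformers with bounded weights and $hD\gtrsim\log D$, the quantity $D(hD+A)$ determines the Hölder approximation rate up to logarithms. The reason is geometric: a residual ReLU stack has exponentially many regions in $hD$, but only quasi-polynomially many in $D$ alone. The exact logarithmic factors, the range $hD=o(\log D)$, and unrestricted attention weights remain open.

## References

- Achour, Foucault, Gerchinovitz, Malgouyres (2022). A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. *NeurIPS*.
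- Bartlett, Harvey, Liaw, Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Bartlett, Maiorov, Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- Bennett (1973). Logical reversibility of computation. *IBM J. Res. Dev.*
- Buzzi (2001). Piecewise isometries have zero topological entropy. *Ergodic Theory Dynam. Systems*.
- Cheng, Li, Lin, Shen (2026). Deep learning and the rate of approximation by flows. arXiv:2603.15363.
- de Berg, van der Stappen, Vleugels, Katz (2002). Realistic input models for geometric algorithms. *Algorithmica*.
- de Feo (2026). Approximation theory for Transformers. arXiv:2612.28866.
- Dey et al. (2025). Don't be lazy: CompleteP enables compute-efficient deep transformers. *NeurIPS*.
- Dooley, Yang, Zhu, Chiang, Cholak, Pillay (2026). VC dimension and expressivity of real-valued Transformers. arXiv:2609.31999.
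- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Györfi, Kohler, Krzyżak, Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hanin, Rolnick (2019). Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*.
- Hayou et al. (2021). Stable ResNet. *AISTATS*.
- He, Jiao, Lu, Yang (2026). Approximation error upper and lower bounds for Hölder class with Transformers. arXiv:2605.07463.
- Karpinski, Macintyre (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*.
- Koiran, Sontag (1997). Neural networks with quadratic VC dimension. *JCSS*.
- Kruglikov, Rypdal (2006). Entropy via multiplicity. *Discrete Contin. Dyn. Syst.*
- Lai, Sun (2026). Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555.
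- Li, Shen, Yang, Zhang (2026). Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.
- Montúfar, Pascanu, Cho, Bengio (2014). On the number of linear regions of deep neural networks. *NeurIPS*.
- Siegel (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*.
- Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Szegedy (1999). In how many steps the $k$ peg version of the Towers of Hanoi game can be solved? *STACS*.
- Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- Vaswani et al. (2017). Attention is all you need. *NeurIPS*.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
- Yang, Srebro, Li (2026). Tight sample complexity of Transformers. arXiv:2606.09731.
- Yang, Yu, Zhu, Hayou (2024). Tensor Programs VI: Feature learning in infinite-depth neural networks. *ICLR*.
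- Yarotsky (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.
- Yun, Bhojanapalli, Rawat, Reddi, Kumar (2020). Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*.

---

## Appendix A. Approximation Error Upper Bound

**Roadmap.** We build the register operations, then the decoders, then the approximant. Each layer occupies its own block, whose other layer has zero weights.

### A.1 Proof of Lemma 4.2

1. By homogeneity, $c\,\sigma(\ell)=c'\sigma(\ell')$, where $\ell'$ has coefficients in $[-1,1]$ and $c'=O(1)$. Add this term to $z$ in $\lceil|c'|/h\rceil$ equal parts. The value of $\ell$ does not change meanwhile.

2. Since $z=\sigma(z)-\sigma(-z)$, one layer can multiply $z$ by any factor in $[1-h/2,1+h]$. Repeat this.

3. Write $c_0=c_0\sigma(1)$. As $h\ge1/D$, there is $\lambda=D^{O(1)}$ such that each of the $J+1$ terms, divided by $\lambda$, is an admissible branch. Add these terms in $J+1$ layers. Then multiply $z$ by $\lambda$ using part 2. ∎

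### A.2 Proof of Lemma 4.3

**Decoder (a).** Let $\chi(a)=\sigma(3a-1)-\sigma(3a-2)$. This equals $0$ for $a\le1/3$ and $1$ for $a\ge2/3$. Put $w(\xi)=\sum_k2\xi_k3^{-k}$. Perform the following round $m$ times:
$$y\leftarrow y+\chi(w),\qquad w\leftarrow3w,\qquad w\leftarrow w-2\chi(y),\tag{1}$$
$$t\leftarrow t+\chi(j),\qquad s\leftarrow s+\chi(y+t-1),\qquad t\leftarrow t-\chi(j),\qquad j\leftarrow j-1,\tag{2}$$
$$y\leftarrow y/4.\tag{3}$$

We claim that round $k$ starts with $w=\sum_{i\ge k}2\xi_i3^{k-1-i}$, $y\in[0,1/3]$ and $t=0$. This holds for $k=1$. If it holds for $k$, then $\chi(w)=\xi_k$. So (1) gives $y\in[\xi_k,\xi_k+1/3]$ and removes the first digit of $w$. Line (2) adds $\xi_k$ to $s$ if $k$ is at most the initial value of $j$, and adds zero otherwise. It also restores $t=0$. Line (3) restores $y\in[0,1/3]$, which proves the claim.

Finally, restore $j$ by adding $1$ to it $m$ times. By Lemma 4.2 the total cost is $O(m/h)$ layers.

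**Decoder (b).** Multiply $p$ by $\Gamma=D^3$, using $O(h^{-1}\log D)$ layers. Define
$$\vartheta(a)=\frac{e^{\Gamma a}}{e^{\Gamma a}+L-1}.$$
For $|a|\ge1/(2D)$,
$$\big|\vartheta(a)-\mathbf 1[a>0]\big|\le Le^{-D^2/2}\le\frac1{100D}.\tag{4}$$

Take a head whose key and value are $p$. Let its query $\ell$ be a linear form in the other registers, with coefficients in $[-1,1]$. This head adds $hc\,\Gamma\vartheta(\ell)$ to a chosen register, for any $|c|\le1$. Since $h\Gamma\ge6L$, one attention layer can add $a\,\vartheta(\ell)$ for any $|a|\le6$. With $\ell=0$ it can add any constant in $[-6,6]$.

Let
$$g_1(w)=w-3\vartheta(w)+\tfrac32,\qquad g_2(w)=w+6\vartheta(w)-3,$$
and let $I_0=[-2,-1]$ and $I_1=[1,2]$. By (4) and the intermediate value theorem, both $g_1(I_0)$ and $g_1(I_1)$ contain $[-\frac14,\frac14]$, and $g_2([-\frac14,\frac14])$ contains $[-2,2]$. Working backwards from any $w_m\in I_{\xi_m}$, choose $w_k\in I_{\xi_k}$ with $g_2(g_1(w_k))=w_{k+1}$. Put $w(\xi)=w_1$.

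In round $k=1,\dots,m$, let $\ell_k=(k-j-\frac12)/m$ and perform
$$t\leftarrow t+\vartheta(\ell_k),\quad s\leftarrow s+\vartheta(w/3-t),\quad t\leftarrow t-\vartheta(\ell_k),\quad w\leftarrow g_1(w),\quad w\leftarrow g_2(w).$$
This takes seven attention layers. The round starts with $w=w_k$ and $t=0$. By (4), the first update makes $t$ close to $\mathbf 1[k>j]$. Hence $w/3-t\ge\frac14$ if $k\le j$ and $\xi_k=1$, and $w/3-t\le-\frac14$ otherwise. By (4) again, each round contributes an error of at most $1/(100D)$ to $s$. ∎

### A.3 Proof of Theorem 4.1

For a small constant $c>0$, set
$$M_1=\lfloor(cD)^{1/d_0}\rfloor,\qquad M_2=\lfloor(c\max\{hD,A\})^{1/d_0}\rfloor,\qquad m=M_2^{d_0},\qquad \eta=K(M_1M_2)^{-\alpha}.$$
Then $\eta\asymp(D(hD+A))^{-\alpha/d_0}$. Divide the cube into $M_1^{d_0}$ coarse cubes, and each of these into $m$ fine cubes.

**Encoding.** Order the fine cubes of a coarse cube so that consecutive ones share a face. Use the same order in every coarse cube. Let $x^{(0)},\dots,x^{(m-1)}$ be their centers. Values of $f$ at consecutive centers differ by at most $\eta$.

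Put $v_0=f(x^{(0)})$ and $v_k=v_{k-1}+\eta(2\xi_k-1)$, where $\xi_k=\mathbf 1[f(x^{(k)})\ge v_{k-1}]$ for $1\le k<m$. Put $\xi_m=0$. By induction, $|v_k-f(x^{(k)})|\le\eta$.

**The network.** The embedding places $x$ and the constant $1$ in every token. It also sets $p$, and leaves the other registers at zero. With $\kappa=D^{-5}$, let
$$\phi_M(a)=\kappa^{-1}\sum_{q=1}^{M-1}\big(\sigma(a-q+\kappa)-\sigma(a-q)\big).$$
The network performs four steps.

1. For $\nu\le d_0$, look up $i_\nu=\phi_{M_1}(M_1x_\nu)$ and $j_\nu=\phi_{M_2}(M_2(M_1x_\nu-i_\nu))$. Outside a set of measure at most $2d_0\kappa$, these are the integer coordinates of the coarse cube containing $x$ and of the fine cube within it.
2. From the integer $\sum_\nu i_\nu M_1^{\nu-1}$, look up $v_0$ and $w(\xi)$. From $\sum_\nu j_\nu M_2^{\nu-1}$, look up the position $j$ of the fine cube in the order. Each lookup interpolates its table piecewise linearly.
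3. Run decoder (a) if $hD\ge A$, and decoder (b) otherwise.
4. By one more lookup, write $v_0+\eta(2s-j)$, clipped to $[-K,K]$, into a fresh register. Output this register of the first token.

**Verification.** The network uses $3d_0+9$ registers and $O(cD+h^{-1}\log D)$ layers. The layer count is at most $D$ if $c$ is small and $C_0$ is large. When decoder (b) is used, $7m\le A$ for $c\le1/7$.

Outside the exceptional set, the error is at most $3\eta+d_0^{\alpha/2}\eta$. The exceptional set contributes at most $2K\sqrt{2d_0\kappa}\lesssim D^{-2}\lesssim\eta$ to the $L_2$ error. ∎

## Appendix B. Number of Activation Regions

**Roadmap.** Section B.1 proves an inequality for overlays of convex partitions. Sections B.2 and B.3 prove the two halves of Theorem 5.2.

### B.1 Overlays of Convex Partitions

All partitions here are finite partitions of $\mathbb R^d$ into nonempty convex cells. A *$k$-disc* of radius $\rho$ and center $c$ is a set $c+\rho B_E$, where $B_E$ is the closed unit ball of a $k$-dimensional subspace $E$.

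Let $M_0(\mathcal P)=|\mathcal P|$. For $1\le k\le d$, let $M_k(\mathcal P)$ be the maximum, over $c\in\mathbb R^d$ and $\rho>0$, of the number of cells that contain a $k$-disc of radius $\rho$ centered in $B(c,\rho)$. Some cell has an interior point, so $M_k\ge1$. We use three facts.

**(F1)** *For $\lambda\ge1$, at most $(3\lambda)^dM_k(\mathcal P)$ cells contain a $k$-disc of radius $\rho$ centered in $B(c,\lambda\rho)$.*

Indeed, that ball is covered by at most $(3\lambda)^d$ balls of radius $\rho$.

**(F2)** *$M_d(\mathcal P)\le2^d$.*

The discs are disjoint balls of radius $\rho$ inside $B(c,2\rho)$, so this follows by comparing volumes.

**(F3)** *Let $G$ be a bijection of $\mathbb R^d$ that is affine on each cell of $\mathcal P$, with $G$ and $G^{-1}$ both $\Lambda$-Lipschitz. Then $M_k(\mathcal P)$ and $M_k(G\mathcal P)$ differ by a factor of at most $(3\Lambda^2)^d$.*

This is clear for $k=0$. For $k\ge1$, take a disc of radius $\rho$ inside a cell. Its image contains a disc of radius $\rho/\Lambda$ around the image of its center. Centers in $B(c,\rho)$ are mapped into $B(G(c),\Lambda\rho)$. Now apply (F1). The same argument applies to $G^{-1}$, which is affine on each cell of $G\mathcal P$.

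Write $\mathcal P\vee\mathcal Q$ for the partition into the nonempty sets $P\cap Q$.

**Lemma B.1 (Overlay Inequality).** *For $0\le k<d$,*
$$M_k(\mathcal P\vee\mathcal Q)\le C\big(M_k(\mathcal P)M_{k+1}(\mathcal Q)+M_k(\mathcal Q)M_{k+1}(\mathcal P)\big),$$
*where $C$ depends only on $d$.*

*Proof.* **Step 1. A common cross-section.** Let $k\ge1$. After translating and rescaling, we must count the pairs $(P,Q)$ for which $P\cap Q$ contains a disc $c'+B_{E'}$ with $|c'|\le1$. Fix one such disc for each pair.

By compactness, the pairs fall into $O(1)$ classes with the following property. Each class has a point $c_0$ and a $k$-dimensional subspace $E$ such that all its discs satisfy
$$|c'-c_0|\le\tfrac1{10},\qquad\|\pi_{E'}-\pi_E\|\le\tfrac1{10}.$$
Here $\pi$ denotes orthogonal projection. It suffices to count one class. Put
$$S=(c_0+E^\perp)\cap B(c_0,\tfrac14).$$
For $v\in E'$ we have $|\pi_Ev|\ge\frac9{10}|v|$. So there is $v\in E'$ with $|v|\le\frac19$ and $\pi_E(c'+v-c_0)=0$. The point $z=c'+v$ satisfies
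$$z\in S,\qquad z+\tfrac12B_{E'}\subset P\cap Q.\tag{5}$$

For $k=0$, choose a point $z$ in each nonempty $P\cap Q$. Rescale so that all these points lie in $S=B(0,\frac14)$. Then (5) holds with $E=E'=\{0\}$.

**Step 2. Charging.** By symmetry, it suffices to count the pairs with
$$\delta:=\operatorname{diam}(P\cap S)\le\operatorname{diam}(Q\cap S).$$
At most $M_k(\mathcal P)$ cells $P$ occur. Fix one of them. If $\delta=0$, then $z$ is determined, and hence so is $Q$.

Suppose $0<\delta\le\frac12$. The convex set $Q\cap S$ contains $z$ and has diameter at least $\delta$. It therefore contains $z+\frac\delta3e$ for some unit vector $e\in E^\perp$. By (5) and convexity,
$$Q\supset z+\tfrac\delta3\,\{te+v:\ v\in E',\ t\ge0,\ t+|v|\le1\}.$$
Since $|\pi_{E'}e|\le\frac1{10}$, we have $|t|+|v|\le4|te+v|$ for all $t\in\mathbb R$ and $v\in E'$. Hence the set in braces contains a $(k+1)$-disc of radius $\frac18$ centered at $e/2$.

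So $Q$ contains a $(k+1)$-disc of radius $\delta/24$, centered within $\delta/6$ of $z\in P\cap S$. As $Q$ varies, all these centers lie in one ball of radius $2\delta$. By (F1), at most $144^dM_{k+1}(\mathcal Q)$ cells $Q$ occur. ∎

### B.2 Upper Bound in Theorem 5.2

Each feed-forward branch is $hrd$-Lipschitz. If $hrd>\frac12$, the trivial bound $\mathcal R(n,h)\le2^{rn}$ suffices. Otherwise each layer is a bijection, by the contraction principle. A stack of $n$ layers and its inverse are then both $e^{2hrdn}$-Lipschitz.

Let $\mathcal P(F)$ be the partition into regions of a stack $F$. Let $\mu_k(q)$ be the maximum of $\log M_k(\mathcal P(F))$ over stacks of $2^q$ layers. If $F=G_2\circ G_1$ with both halves of length $2^q$, then
$$G_1\mathcal P(F)=G_1\mathcal P(G_1)\vee\mathcal P(G_2).$$
Apply (F3) to $\mathcal P(F)$ and to $\mathcal P(G_1)$, and apply Lemma B.1 to the right side. For $k<d$ this gives
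$$\mu_k(q+1)\le\mu_k(q)+\mu_{k+1}(q)+C(1+h2^q).$$
Also $\mu_k(0)\le r\log2$, and $\mu_d(q)\le d\log2$ by (F2). Sum over $q$ and use downward induction on $k$ to obtain
$$\mu_k(q)\lesssim h2^q+(q+1)^{d-k}.$$
Take $k=0$. For general $n$, pad the stack with identity layers up to the next power of two. ∎

### B.3 Lower Bound in Theorem 5.2

**The term $hn$.** Run lines (1) and (3) on the two registers $w,y$ for $m$ rounds. The neuron $\sigma(3w-1)$ is active in round $k$ exactly when $\xi_k=1$. So $O(m/h)$ layers give $2^m$ regions. This proves $\log\mathcal R(n,h)\gtrsim hn$ when $hn$ exceeds a constant. For smaller $hn$, the other term dominates.

**The term $\log^dn$.** Consider networks $G$ on $\mathbb R^k$ made of layers $z\mapsto z+u\,\sigma(\langle v,z\rangle+b)$. Write $\|G\|=\sum|u||v|$, summed over the layers. Conjugation by a dilation preserves this form and this quantity.

Suppose $\|G\|\le\eta\le\frac12$. Each layer is inverted by replacing $u$ with $-u/(1+\langle v,u\rangle)$. So $G^{-1}$ is a network of the same length with $\|G^{-1}\|\le2\eta$. In particular, $G^{-1}-\mathrm{id}$ has Lipschitz constant at most $e^{2\eta}-1\le4\eta$.

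Let $Z_k(n)$ be the largest integer $Z$ with the following property. For every $\eta>0$ there are

- a network $G$ on $\mathbb R^k$ with at most $n$ layers and $\|G\|\le\eta$,
- an affine function $\ell$, and
- numbers $t_0<\dots<t_Z$,

such that the values $\ell(G(t_ie_1))$ are nonzero and alternate in sign. Clearly $Z_k(n)\ge1$. We claim that
$$Z_2(2n+M+1)\ge M\,Z_2(n)\qquad(M\ge1),\tag{6}$$
$$Z_k(3n+2)\ge Z_k(n)\,Z_{k-1}(n)\qquad(k\ge3).\tag{7}$$

*A common construction.* Fix numbers $s_0<\dots<s_M$ and a function $\phi:\mathbb R\to\mathbb R$ that is a sum of $J$ ReLU neurons. Take $G,\ell,t_i$ as above, with $Z=Z_k(n)$. Rescale $\ell$ so that $|\ell(G(t_ie_1))|>\max_j|s_j|$ for every $i$. By the intermediate value theorem, there are $\tau_0<\dots<\tau_{ZM}$ with
$$\ell(G(\tau_ie_1))=s_{j(i)},\qquad|j(i+1)-j(i)|=1.$$

For small $\epsilon>0$, let $S_\epsilon$ consist of $J$ layers, each adding $\epsilon$ times one neuron of $\phi\circ\ell$ to the second coordinate. Then $S_\epsilon(z)=z+\epsilon\phi(\ell(z))e_2+O(\epsilon^2)$ on bounded sets. Here the implied constants may depend on all choices made before $\epsilon$.

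The network $G'=G^{-1}\circ S_\epsilon\circ G$ has at most $2n+J$ layers, and $\|G'\|\le3\eta+O(\epsilon)$. It satisfies
$$G'(\tau_ie_1)=\tau_ie_1+\epsilon\big(\phi(s_{j(i)})e_2+\zeta_i\big),\qquad|\zeta_i|\le4\eta\,|\phi(s_{j(i)})|+O(\epsilon).\tag{8}$$

*Proof of (6).* Take $s_j=j$ and $\phi(j)=(-1)^j$, which needs $M+1$ neurons. Choose $\eta$ small, and then $\epsilon$ small. By (8), the second coordinate of $G'(\tau_ie_1)$ alternates in sign.

*Proof of (7).* First choose a network $U$ on $\mathbb R^{k-1}$, an affine function $\ell_U$ and points $s_0<\dots<s_M$ that witness $M=Z_{k-1}(n)$. Here $\|U\|$ may be as small as desired. Take $\phi(s)=s$, which needs two neurons.

Write $z=(z_1,\bar z)$ with $\bar z\in\mathbb R^{k-1}$. By (8), at $z=G'(\tau_ie_1)$ the vector $\bar z/\epsilon$ is within $|\zeta_i|$ of $(s_{j(i)},0,\dots,0)$. Choose $\eta$, and then $\epsilon$, so small that these perturbations do not change the sign of $\ell_U\circ U$. Follow $G'$ by the network
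$$(z_1,\bar z)\mapsto\big(z_1,\ \epsilon\,U(\bar z/\epsilon)\big).$$
The affine function $z\mapsto\ell_U(\bar z/\epsilon)$ now alternates in sign on the images of the points $\tau_ie_1$. The whole network has $\|\cdot\|$ at most $3\eta+O(\epsilon)+\|U\|$, which is arbitrarily small. This proves (7).

*Conclusion.* Apply (6) and (7) with $n=4^q$, $q\ge1$, taking $M=4^q$ in (6). Pascal's rule and induction give
$$\log_4Z_k(4^q)\ge\binom qk\qquad(k\ge2).$$
Regions are convex, and $\ell\circ G$ is affine on each. So a region contains at most two of the alternating points, and there are at least $Z_d(n)/2$ regions.

It remains to make the parameters admissible. Take $\|G\|\le h$, normalize each $v$ to unit length, and conjugate by a dilation so that all biases lie in $[-1,1]$. Hence $\log\mathcal R(n,h)\gtrsim\log^dn$ for large $n$, uniformly in $h$. ∎

## Appendix C. Approximation Error Lower Bound

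**Roadmap.** Theorem 5.2 concerns fixed weights. Section C.1 lets the weights vary. Section C.2 adds attention, and Section C.3 passes to the $L_2$ error.

We use the following form of Warren's theorem.

**Theorem C.1 (Warren, 1968; Goldberg and Jerrum, 1995).** *A family of $s\ge1$ real polynomials of degree at most $\Delta\ge1$ in $\omega$ variables takes at most $(8e\Delta s)^\omega$ sign vectors in $\{-,0,+\}^s$.*

### C.1 Varying the Weights

The *catalogue* of a stack is the set of patterns that occur for at least one input. Let $\Xi(n)$ be the number of distinct catalogues of $n$-layer stacks with parameters in $[-1,1]$.

**Lemma C.2.** $\log\Xi(n)\lesssim n\big(hn+\log^{d+1}(2n)\big)$.

*Proof.* Consider stacks of $2n$ layers, and fix the catalogues of the two halves. At most $\mathcal R(n,h)^2$ concatenated patterns can occur.

One such pattern occurs exactly when a system of $2rn$ strict or weak linear inequalities in $z\in\mathbb R^d$ is solvable. The coefficients of this system are polynomials of degree $O(n)$ in the $O(n)$ parameters.

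By Helly's theorem for finite families of convex sets, the system is solvable exactly when every subsystem of at most $d+1$ inequalities is. By Fourier–Motzkin elimination, solvability of such a subsystem is determined by the signs of $O(1)$ polynomials of bounded degree in its coefficients.

The catalogue of the whole stack is thus determined by the signs of $O(n^{d+1}\mathcal R(n,h)^2)$ polynomials of degree $O(n)$. Theorems C.1 and 5.2 give
$$\log\Xi(2n)\le2\log\Xi(n)+Cn\big(hn+\log^d(2n)\big).$$
Divide by $2n$ and sum over powers of two, starting from $\Xi(1)\le2^{2^r}$. Padding with zero layers handles general $n$. ∎

### C.2 Proof of Theorem 5.3

**Step 1. Replacing the exponential.** Let $R=D^4$. On $[-R,0]$, let $E$ be the Taylor polynomial of $e^t$ at $0$ of degree $8R$. For $t<-R$, let $E(t)=0$. Then $|E(t)-e^t|\le e^{-R}$ for all $t\le0$.

Define $\tilde g$ by replacing each Softmax of scores $s_1,\dots,s_L$ with
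$$\frac{E(s_j-s_{\max})}{\sum_lE(s_l-s_{\max})},\qquad s_{\max}=\max_ls_l.$$
The denominator is at least $\frac12$, and each attention weight changes by $O(e^{-R})$.

In both networks, a layer multiplies $1+\|X\|_\infty$ by at most $C4^D$. So all states lie in a box of radius $e^{CD^2}$. On this box, each original layer is $e^{CD^2}$-Lipschitz and differs from its replacement by at most $e^{CD^2-R}$. Therefore
$$|g-\tilde g|\le e^{CD^3-R}\le e^{-D}.$$

**Step 2. Fixing the catalogues.** Fix the positions of the active attention layers, in one of at most $2^D$ ways. They split the feed-forward layers into at most $A+1$ stacks, of lengths $D_a$ with $\sum_aD_a=D$. Fix also the catalogue of every stack. By Lemma C.2, the total number of choices is at most
$$2^D\prod_a\Xi(D_a)\le e^{CV}.$$

**Step 3. A decision tree.** With these choices fixed, we evaluate $\mathbf 1[\tilde g(x_i)>y_i]$ by a decision tree in the $O(D)$ parameters.

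- At stack $a$, compute the preactivations of each token under each pattern in the catalogue. The true pattern is the unique one consistent with the resulting signs. This node makes $O(D\,\mathcal R(D_a,h))$ tests and has at most $\mathcal R(D_a,h)^L$ children.
- At an attention layer, compare all score differences within a column with $0$ and with $-R$. This node makes $O(1)$ tests and has $O(1)$ children.
- At the end, compare the output with $y_i$.

By Theorem 5.2, the whole tree contains at most
$$\exp\big(C(hD+(A+1)\log^dD)\big)$$
tests.

Along a path, the state is a matrix of polynomials in the parameters divided by one polynomial. This denominator is nonzero for all parameters that follow the path. A feed-forward layer adds $O(1)$ to the degrees, and an attention layer multiplies them by $O(R)$. Each test is therefore decided by the signs of two polynomials of degree at most $D^{C(A+1)}$.

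Apply Theorem C.1 once, to the polynomials of all $m$ trees together. It gives at most $\exp(C(V+D\log m))$ output vectors. Multiply by the number of choices in Step 2. ∎

### C.3 From Sign Patterns to the Error

An $L_2$ bound gives no control at prescribed points, so we use a randomly shifted grid.

**Lemma C.3.** *There is $c_0>0$ with the following property. Let $M$ be a positive integer and $m=M^{d_0}$. If a class $\mathcal F$ of measurable functions has $\mathcal E_{\rm app}(\mathcal F)<c_0M^{-\alpha}$, then there are $m$ points on which the functions $\mathbf 1[g>0]$, $g\in\mathcal F$, realize at least $\frac12e^{0.3m}$ labelings.*

*Proof.* Divide the cube into cubes $S_1,\dots,S_m$ of side $1/M$, with centers $x_1,\dots,x_m$. For $\phi\in\{\pm1\}^m$, put
$$f_\phi(x)=\tfrac K2\,\phi_i\operatorname{dist}(x,\partial S_i)^\alpha\qquad(x\in S_i).$$
Then $f_\phi\in\mathcal H^\alpha$. Within one cube this follows from $|a^\alpha-b^\alpha|\le|a-b|^\alpha$. For $x,y$ in different cubes, both boundary distances are at most $|x-y|$.

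Choose $g_\phi\in\mathcal F$ with $\|f_\phi-g_\phi\|_2<c_0M^{-\alpha}$. Let $u$ be uniform on $[-\frac1{4M},\frac1{4M}]^{d_0}$. Then
$$|f_\phi(x_i+u)|\ge a:=\tfrac K2(4M)^{-\alpha}.$$
The expected number of indices $i$ at which $g_\phi(x_i+u)$ has the wrong label is at most
$$(2M)^{d_0}a^{-2}\|f_\phi-g_\phi\|_2^2.$$
For small $c_0$ this is at most $m/16$.

Average over $\phi$ and apply Markov's inequality. For some $u$, at least $2^{m-1}$ vectors $\phi$ are reproduced with at most $m/8$ errors. A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ elements. So at least $2^{0.45m-1}\ge\frac12e^{0.3m}$ labelings occur. ∎

**Proof of Theorem 5.4.** For a large constant $C_1$, choose $M$ with $C_1V\le m=M^{d_0}\le2^{d_0}C_1V$. Since $D\log V\lesssim V$, Theorem 5.3 allows at most $\exp(CV(1+\log C_1))$ labelings on $m$ points. For large $C_1$, this is less than $\frac12e^{0.3m}$.

Lemma C.3, applied to the class of all $\tilde g$, now gives
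$$\mathcal E_{\rm app}\big(\mathcal T^+(D,h,A)\big)\ge c_0M^{-\alpha}-e^{-D}\gtrsim V^{-\alpha/d_0}.$$
The last step uses $V\le D^3$. ∎

**Proof of Corollary 5.6.** Here $V\asymp hD^2$ and $\tilde g=g$. If $m$ points are shattered, Theorem 5.3 gives $m\lesssim V+D\log m$, and hence $m\lesssim V$.

Conversely, Theorem 4.1 and Lemma C.3 give $\frac12e^{0.3m}$ labelings on some $m\asymp hD^2$ points. By the Sauer–Shelah lemma, a class of VC-dimension $v$ realizes at most $\sum_{i\le v}\binom mi$ labelings on $m$ points. This forces $v\gtrsim m$. ∎

## Appendix D. Details of the Regression Application

**Proof of Theorem 6.1.** Let $\mathcal F$ be the clipped class. For $f\in\mathcal F$, let $\mathcal E(f)$ and $\hat{\mathcal E}(f)$ be its population and empirical squared losses, each minus the corresponding loss of $f^*$. Thus $\mathcal E(f)=\mathbb E_x(f(x)-f^*(x))^2$.

Theorem 11.4 of Györfi et al. (2002) applies when responses and functions are bounded by $K\ge1$. It gives, for every $t>0$,
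$$\mathbb P\Big[\sup_{f\in\mathcal F}\big(\mathcal E(f)-2\hat{\mathcal E}(f)\big)>t\Big]\le14\,\mathcal N_1\Big(\frac t{80K}\Big)\exp\Big(-\frac{tN}{5136K^4}\Big).\tag{9}$$
Here $\mathcal N_1$ is the largest empirical $L_1$ covering number of $\mathcal F$ on $N$ points.

The hypothesis on $D(hD+A)$ implies $\log D\asymp\log N$, so $e^{-D}<1/N$ for large $N$. Apply Theorem 5.3 to all pairs consisting of a sample point and a threshold in $N^{-1}\mathbb Z\cap[-K,K]$. Two networks with the same output vector have clipped values that differ by less than $3/N$ at every sample point. Hence
$$\log\mathcal N_1(3/N)\lesssim V+D\log N\lesssim D(hD+A)\log^dN.$$
Integrating (9) over $t\ge240K/N$ gives
$$\mathbb E\big[\mathcal E(\hat f)-2\hat{\mathcal E}(\hat f)\big]\lesssim\frac{D(hD+A)\log^dN}N.$$

Clipping does not increase the distance to $f^*$. The density bound and Theorem 4.1 therefore give
$$\mathbb E\,\hat{\mathcal E}(\hat f)\le\inf_{f\in\mathcal F}\mathcal E(f)+\tau\lesssim\big(D(hD+A)\big)^{-2\alpha/d_0}+\tau.$$
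Combine the two estimates and substitute $D(hD+A)\asymp N^{d_0/(2\alpha+d_0)}$. ∎
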